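\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{\rule{2mm}{2mm}}

\newcommand{\bt}{\boldsymbol{\beta}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bv}{\boldsymbol{\vartheta}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
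\newcommand{\bh}{\mathbf{h}}
\newcommand{\gN}{\overline{\mathbf{g}}_N}
\newcommand{\CN}{\widehat{\mathbf{C}}_N}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\toas}{\overset{a.s.}{\longrightarrow}}

\begin{document}

\begin{center}
{\large\bf On the Local Approximation of Quadratic Inference Functions
via Completing the Square}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

\citet{PL} based the large-sample theory of the {\em quadratic
inference function} (QIF) on a quadratic approximation near the true
regression parameter. The known proofs either find the limit of the
Hessian of the QIF, or linearize the scores and then analyze the
gradient separately. The aims of this article are to (1) prove the
approximation by completing one square, with no formula for the
gradient or Hessian and no central limit theorem; (2) obtain from the
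same argument an almost sure bound on the remainder; (3) settle the
range of uniformity, by showing that the relative error vanishes on
every ball of radius $o(\sqrt N)$, while the corresponding assertion
for the absolute error is false and has to be restricted to radius
$o(N^{1/6})$; and (4) verify that the limiting distributions of the QIF
estimator and test statistic are unaffected by this correction.

\vspace{0.1in}
\noindent{\em Key Words:} Continuous updating; Extended score;
Generalized method of moments; Longitudinal data; Quadratic
approximation.

\section{Introduction}

In a longitudinal study, each of $N$ independent subjects contributes
several responses whose correlation is unknown. Let
$\bY_i=(Y_{i1},\ldots,Y_{in})^T$ hold the responses of subject $i$ and
let $\bX_i=(\bX_{i1},\ldots,\bX_{in})$ hold the $q$-dimensional
covariate vectors. A marginal generalized linear model specifies that,
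given the covariates,
\[
 E(Y_{it})=h(\bX_{it}^T\bt) \quad\mbox{and}\quad
 \mbox{var}(Y_{it})=\phi\,v(\bX_{it}^T\bt)
\]
for known functions $h$ and $v$ and a dispersion parameter $\phi$.
Interest centers on $\bt\in\mathcal B\subset\mathbb R^q$, whose true
value is $\bt_0$. We write $\nabla$ for differentiation in $\bt$ and
$\|\cdot\|$ for the Euclidean norm and its operator norm.

\subsection{Background}

\citet{LZ} estimated $\bt$ with the help of a working correlation
matrix. \citet{QLL} expanded the inverse of that matrix in a fixed
basis and combined the resulting scores by the generalized method of
moments (GMM) of \citet{H}. Their criterion $Q_N(\bt)$, the QIF, is an
instance of the continuously updated GMM criterion of \citet{HHY}: both
the score and its inverse covariance weight vary with $\bt$.

The principal result of \citet{PL} (PL in what follows) is their
Theorem~5. It concerns the remainder $R_N$ defined by
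\begin{equation}\label{eq:R}
 Q_N(\bt_0+N^{-1/2}\bx)=Q_N(\bt_0)+2\ip{\bx}{\bZ_N}
   +\bx^T\bJ\bx+R_N(\bx),
\end{equation}
where $\bZ_N:=\nabla Q_N(\bt_0)/(2\sqrt N)$ and $\bJ$ is the
information matrix of Section~\ref{sec:scores}. The theorem asserts
that $R_N(\bx)=o_p(1)$ for fixed $\bx$, and uniformly in a ball of
radius $r_N=o(\sqrt N)$. It underlies the tests of linear hypotheses in
PL and the tests against cone alternatives in \citet{P}.

Two routes to this result are known. PL differentiate $Q_N$ twice,
obtain five terms involving derivatives of the score and of the inverse
weight matrix, and pass to the limit in each term uniformly in $\bt$.
The shorter route, and the simplest that we know of, is the standard
GMM linearization; see \citet{PP}, \citet{NM} and \citet{CH}, and
\citet{LQ} for a related account of the QIF in terms of projections.
There one replaces the score by a linear function and the weight by its
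limit, and controls the cross terms through the $N^{-1/2}$ rate of the
score. The constant and linear coefficients so obtained only
approximate those in (\ref{eq:R}). To reach $\bZ_N$, one must still
differentiate $Q_N$, inverse weight included, and dispose of the
additional term.

\subsection{Main Results}

We split the QIF exactly into two parts. The first has negligible
curvature, and the second is a weighted square that vanishes at
$\bt_0$. The value and gradient of the QIF therefore come from the
first part and need never be calculated, while $\bJ$ is read off from
the second. The results are as follows.
\begin{enumerate}
\item In Section~\ref{sec:bound} we prove, under conditions implied by
 those of PL, that almost surely
 \[
  R_N(\bx)=O\bigl(\varepsilon_N\|\bx\|^2+N^{-1/2}\|\bx\|^3\bigr),
 \]
 where $\varepsilon_N\to0$ is the error in three sample means at
 $\bt_0$.
\item In Section~\ref{sec:radius} we deduce Theorem~5 of PL for fixed
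 $\bx$ and on balls of diverging radius. On {\em every} ball of radius
 $o(\sqrt N)$ the remainder is $o(\|\bx\|^2)$ almost surely, which
 strengthens what the argument of PL yields. If their statement is read
 as giving an absolute error $o_p(1)$ on every such ball, then it is
 false. The absolute error vanishes for $r_N=o(N^{1/6})$, and in a
 Poisson model it vanishes for no other sequence.
\item In Section~\ref{sec:test} we recover the conclusions of PL on
 estimation and testing. Nothing in that section is needed for the
 approximation itself.
\end{enumerate}

Table~\ref{tab:cmp} compares the three proofs. Like PL, we assume two
derivatives of the score; linearization remains useful when less
smoothness is available.

\begin{table}[htp]
\caption{Ingredients used in establishing the approximation
(\ref{eq:R}).}\label{tab:cmp}
\begin{center}\small
\begin{tabular}{lccc}\hline
 & PL & Linearization & This article\\ \hline
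Derivatives of the inverse weight & two & one & none\\
Formula for $\nabla Q_N$ & yes & yes & no\\
Limits of second derivatives & yes & no & no\\
$N^{-1/2}$ rate of the score & no & yes & no\\[1ex]
Remainder on $\|\bx\|\le r_N=o(\sqrt N)$ & $o_p(\|\bx\|^2)$ &
 $o_p(1+\|\bx\|^2)$ & $o(\|\bx\|^2)$ a.s.\\ \hline
\end{tabular}
\end{center}
\end{table}

The algebra behind the splitting is classical. It is the algebra of the
formula $\bg^T\bC^{-1}\bg=\max_{\bl}(2\bl^T\bg-\bl^T\bC\bl)$, through
which \citet{NS} identify continuous updating as a generalized
empirical likelihood method; see also \citet[Lemma~1]{BK}. That the
first part carries the whole gradient is a case of the envelope
theorem. Our contribution is to hold $\bl$ at its optimal value for
$\bt_0$ and keep the resulting gap as an exact square. We have not seen
(\ref{eq:R}) proved in this way.

\subsection{The Quadratic Inference Function}

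Let $\bh_i$ be the vector with elements $h(\bX_{it}^T\bt)$, let $\bA_i$
be the diagonal matrix with elements $v(\bX_{it}^T\bt)$, and fix
$n\times n$ basis matrices $\bM_1,\ldots,\bM_s$. The extended score
$\bg_i(\bt)\in\mathbb R^{qs}$ of subject $i$ stacks the vectors
\[
 \nabla\bh_i^T\bA_i^{-1/2}\bM_j\bA_i^{-1/2}(\bY_i-\bh_i),
 \qquad j=1,\ldots,s.
\]
With
\[
 \gN(\bt):=\frac1N\sum_{i=1}^N\bg_i(\bt)\quad\mbox{and}\quad
 \CN(\bt):=\frac1N\sum_{i=1}^N\bg_i(\bt)\bg_i^T(\bt),
\]
the QIF is
\[
 Q_N(\bt):=N\,\gN^T(\bt)\,\CN^{-1}(\bt)\,\gN(\bt).
\]
The convention adopted for singular $\CN$ is immaterial. With
probability one, $\CN$ will be invertible for all large $N$ on the sets
that we consider.

\section{Large-Sample Behavior of the Extended Scores}\label{sec:scores}

The approximation rests on two assumptions, both local to $\bt_0$.

\begin{assumption}\label{as:1}
The pairs $(\bY_i,\bX_i)$ are independent and identically distributed,
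and $E\{\bg_1(\bt_0)\}=0$. The matrices $\bD:=E\{\nabla\bg_1(\bt_0)\}$
and $\bS:=E\{\bg_1(\bt_0)\bg_1^T(\bt_0)\}$ are finite, and $\bS$ is
positive definite.
\end{assumption}

\begin{assumption}\label{as:2}
The scores are twice continuously differentiable on a closed ball
$\mathcal U$ centered at $\bt_0$. With probability one, the first and
second partial derivatives of $\gN$ and $\CN$ are bounded on
$\mathcal U$, uniformly in $N$.
\end{assumption}

The information matrix is $\bJ:=\bD^T\bS^{-1}\bD$. By the strong law of
large numbers,
\begin{equation}\label{eq:eps}
 \varepsilon_N:=\|\gN(\bt_0)\|+\|\nabla\gN(\bt_0)-\bD\|
   +\|\CN(\bt_0)-\bS\|\toas0 .
\end{equation}

\begin{remark}
These conditions follow from Assumptions A1, A3, A6 and A7 of PL and
their standing convention that expectations are finite and strong laws
hold uniformly on bounded sets. Indeed, a uniformly convergent sequence
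of continuous functions on $\mathcal U$ is uniformly bounded. For a
direct check of Assumption~\ref{as:2}, it is enough that the first two
derivatives of $\bg_1$ and $\bg_1\bg_1^T$ be dominated on $\mathcal U$
by an integrable random variable, to which the ordinary strong law then
applies.
\end{remark}

\section{Quadratic Approximation of the Inference Function}

In this section we first bound the remainder in (\ref{eq:R}) and then
determine the balls on which it is negligible.

\subsection{A Bound for the Remainder}\label{sec:bound}

\begin{theorem}[Quadratic approximation]\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, for almost every sample
sequence there are finite constants $K$, $N_0$ and $\rho>0$ such that
\[
 |R_N(\bx)|\le K\bigl(\varepsilon_N+N^{-1/2}\|\bx\|\bigr)\|\bx\|^2
\]
whenever $N\ge N_0$ and $\|\bx\|\le\rho\sqrt N$.
\end{theorem}

\begin{proof}
Fix a sample sequence for which (\ref{eq:eps}) and the bounds in
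Assumption~\ref{as:2} hold. Write $\bg=\gN$, $\bC=\CN$,
$\bd=\bt-\bt_0$ and $\eta=\varepsilon_N+\|\bd\|$. The constants in
$O(\cdot)$ depend on neither $N$ nor $\bt$. The mean value theorem
gives $\bC(\bt)=\bS+O(\eta)$. Hence, for suitable $N_0$ and $\rho$, the
matrix $\bC(\bt)$ is invertible and
\begin{equation}\label{eq:inv}
 \bC^{-1}(\bt)=\bS^{-1}+O(\eta)\qquad(N\ge N_0,\ \|\bd\|\le\rho).
\end{equation}

Put $\bl:=\bC^{-1}(\bt_0)\bg(\bt_0)=O(\varepsilon_N)$, a vector free of
$\bt$, and define
\[
 \ell(\bt):=2\bl^T\bg(\bt)-\bl^T\bC(\bt)\bl,\qquad
 \be(\bt):=\bg(\bt)-\bC(\bt)\bl .
\]
Multiplying out $\be^T\bC^{-1}\be$ shows that
\begin{equation}\label{eq:square}
 N^{-1}Q_N(\bt)=\ell(\bt)+\be^T(\bt)\,\bC^{-1}(\bt)\,\be(\bt).
\end{equation}
Both $\ell$ and $\be$ are linear in $(\bg,\bC)$. Thus the second
derivatives of $\ell$ are $O(\varepsilon_N)$ and those of $\be$ are
$O(1)$, while $\be(\bt_0)=0$ and
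$\nabla\be(\bt_0)=\bD+O(\varepsilon_N)$. By Taylor's theorem,
\[
 \ell(\bt)=\ell(\bt_0)+\ip{\bd}{\nabla\ell(\bt_0)}
   +O(\varepsilon_N\|\bd\|^2),\qquad
 \be(\bt)=\bD\bd+O(\eta\|\bd\|).
\]
Inserting these and (\ref{eq:inv}) in (\ref{eq:square}) gives
\[
 N^{-1}Q_N(\bt)=\ell(\bt_0)+\ip{\bd}{\nabla\ell(\bt_0)}
   +\bd^T\bJ\bd+O(\eta\|\bd\|^2).
\]
The last two terms are $O(\|\bd\|^2)$, so $\ell(\bt_0)$ and
$\nabla\ell(\bt_0)$ are exactly the value and gradient of $N^{-1}Q_N$
at $\bt_0$. Now multiply by $N$ and set $\bd=N^{-1/2}\bx$.
\end{proof}

\subsection{The Radius of Uniformity}\label{sec:radius}

\begin{corollary}\label{cor:unif}
Let Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(a)] For every positive sequence $r_N=o(\sqrt N)$,
 \[
  \sup_{0<\|\bx\|\le r_N}\frac{|R_N(\bx)|}{\|\bx\|^2}\toas0 .
 \]
 In particular, $R_N\to0$ almost surely, uniformly on bounded sets.
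\item[(b)] There are constants $r_N\to\infty$, with $r_N=o(\sqrt N)$,
 for which
 \begin{equation}\label{eq:abs}
  \sup_{\|\bx\|\le r_N}|R_N(\bx)|=o_p(1).
 \end{equation}
\item[(c)] If $E\|\bg_1(\bt_0)\|^4$ and $E\|\nabla\bg_1(\bt_0)\|^2$ are
 finite, then (\ref{eq:abs}) holds for every $r_N=o(N^{1/6})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from Theorem~\ref{thm:main}, which also reduces
(\ref{eq:abs}) to $\varepsilon_Nr_N^2+N^{-1/2}r_N^3=o_p(1)$. For (b),
let $a_N=N^{-1/2}+E\{\min(\varepsilon_N,1)\}$. Then $a_N\to0$ and, by
Markov's inequality, $\varepsilon_N=O_p(a_N)$; take
$r_N=a_N^{-1/4}\le N^{1/8}$. For (c), Chebyshev's inequality gives
$\varepsilon_N=O_p(N^{-1/2})$.
\end{proof}

In the proof given by PL, an $o_p(1)$ error in the scaled Hessian is
multiplied on both sides by $\bx$. What results is part (a) with
convergence in probability. The next theorem shows that the factor
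$\|\bx\|^2$ cannot be dropped.

\vspace{0.1in}
\noindent{\em Example:} Take $q=s=1$, $\bM_1=\mathbf I$, $X_{it}=1$,
$h=v=\exp$, $\mathcal B=[-1,1]$ and $\beta_0=0$. Let each $Y_{it}$ be
Poisson with mean one. Any dependence within subjects is allowed,
provided that the subject mean $\overline Y_i$ has variance
$\sigma^2>0$. Then $g_i(\beta)=n(\overline Y_i-e^\beta)$ is smooth and
has moments of all orders. Its mean vanishes only at $\beta=0$, its
second moment is positive, and $J=\sigma^{-2}$. All the regularity
conditions of PL, and those of Corollary~\ref{cor:unif}(c), are met.

\begin{theorem}[Sharpness of the radius]\label{thm:sharp}
In the example, $R_N(cN^{1/6})\to c^3/\sigma^2$ in probability for each
$c>0$. Consequently, (\ref{eq:abs}) holds there if and only if
$r_N=o(N^{1/6})$.
\end{theorem}

\begin{proof}
Let $m$ and $S^2$ be the mean and variance (with divisor $N$) of
$\overline Y_1,\ldots,\overline Y_N$. Then $U:=\sqrt N(m-1)=O_p(1)$,
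$S^2=\sigma^2+O_p(N^{-1/2})$ and
\[
 Q_N(\beta)=\frac{N(e^\beta-m)^2}{S^2+(e^\beta-m)^2},\qquad
 Z_N=-\frac{US^2}{(S^2+U^2/N)^2}=-\frac{U}{\sigma^2}+O_p(N^{-1/2}).
\]
At $\xi=cN^{1/6}$ the quadratic in (\ref{eq:R}) therefore equals
$(\xi-U)^2/\sigma^2+o_p(1)$. At the corresponding point
$\beta=cN^{-1/3}$,
\[
 \sqrt N(e^\beta-m)=\xi-U+\tfrac12c^2N^{-1/6}+O(N^{-1/2}).
\]
The numerator of $Q_N(\beta)$ is thus $(\xi-U)^2+c^3+o_p(1)$, which is
$O_p(N^{1/3})$, and the denominator is $\sigma^2+O_p(N^{-1/2})$. Hence
$Q_N(\beta)=\{(\xi-U)^2+c^3\}/\sigma^2+o_p(1)$, proving the first
claim. If $r_N$ is not $o(N^{1/6})$, then $r_N\ge cN^{1/6}$ infinitely
often for some $c>0$, and (\ref{eq:abs}) fails. The converse is
Corollary~\ref{cor:unif}(c).
\end{proof}

\section{Estimation and Testing of Linear Hypotheses}\label{sec:test}

PL appeal to uniformity of the remainder when they minimize the QIF. In
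view of Theorem~\ref{thm:sharp}, we check that Theorem~\ref{thm:main}
is sufficient for this purpose. The argument is the usual one for
extremum estimators \citep{PP,NM}.

\subsection{Asymptotic Distributions Under the Null Hypothesis}

\begin{assumption}\label{as:3}
The set $\mathcal B$ is compact, $\bt_0$ is an interior point, and
$\bD$ has rank $q$. The functions $\gN$ and $\CN$ are continuous and
converge to their expectations uniformly on $\mathcal B$, almost
surely. The first expectation vanishes only at $\bt_0$ and the second
is positive definite throughout $\mathcal B$.
\end{assumption}

These are the global conditions of PL, who use the interiority of
$\bt_0$ and the invertibility of $\bJ$ tacitly. Consider
$H_0\!:\bL^T\bt=\mathbf b$, where $\bL$ is a $q\times p$ matrix of rank
$p$. Let $\widehat{\bt}_N$ minimize $Q_N$ over $\mathcal B$, let
$\widetilde{\bt}_N$ do so subject to $H_0$, and put
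$T_N:=Q_N(\widetilde{\bt}_N)-Q_N(\widehat{\bt}_N)$.

\begin{theorem}[Estimator and test statistic]\label{thm:test}
Under Assumptions \ref{as:1}--\ref{as:3}, $\bZ_N\tod N_q(0,\bJ)$ and
\begin{align*}
 \sqrt N(\widehat{\bt}_N-\bt_0)&=-\bJ^{-1}\bZ_N+o_p(1)
   \tod N_q(0,\bJ^{-1}),\\
 Q_N(\widehat{\bt}_N)&=Q_N(\bt_0)-\bZ_N^T\bJ^{-1}\bZ_N+o_p(1).
\end{align*}
If $\bL^T\bt_0=\mathbf b$, then
\begin{equation}\label{eq:T}
 T_N=(\bL^T\bJ^{-1}\bZ_N)^T(\bL^T\bJ^{-1}\bL)^{-1}
     (\bL^T\bJ^{-1}\bZ_N)+o_p(1)
\end{equation}
and $T_N\tod\chi^2_p$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} gave
$\bZ_N=\frac12\sqrt N\,\nabla\ell(\bt_0)$. Its $k$th element is
$\{\partial_k\bg-\frac12(\partial_k\bC)\bl\}^T\sqrt N\bl$, with the
derivatives taken at $\bt_0$. Therefore
\begin{equation}\label{eq:Z}
 \bZ_N=\{\bD^T\bS^{-1}+o_p(1)\}\sqrt N\,\gN(\bt_0),
\end{equation}
and the central limit theorem gives the first claim.

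For a linear subspace $V\subset\mathbb R^q$, let
$\bt_0+N^{-1/2}\widehat{\bx}$ minimize $Q_N$ over
$\mathcal B\cap(\bt_0+V)$, and let $\bx^*$ minimize
$P_N(\bx):=2\ip{\bx}{\bZ_N}+\bx^T\bJ\bx$ over $V$. Almost surely,
$N^{-1}Q_N$ converges uniformly on $\mathcal B$ to a nonnegative
continuous function whose only zero is $\bt_0$, so
$N^{-1/2}\widehat{\bx}\to0$. Comparison with $Q_N(\bt_0)$ and
Theorem~\ref{thm:main} then give
\[
 0\ge P_N(\widehat{\bx})+R_N(\widehat{\bx})
  =2\ip{\widehat{\bx}}{\bZ_N}+\widehat{\bx}^T\bJ\widehat{\bx}
   +o(1)\|\widehat{\bx}\|^2 .
\]
As $\bJ$ is positive definite, $\widehat{\bx}=O_p(1)$. Also
$\bx^*=O_p(1)$, so $\bt_0+N^{-1/2}\bx^*\in\mathcal B$ with probability
tending to one. On that event,
\[
 (\widehat{\bx}-\bx^*)^T\bJ(\widehat{\bx}-\bx^*)
 =P_N(\widehat{\bx})-P_N(\bx^*)
 \le R_N(\bx^*)-R_N(\widehat{\bx})=o_p(1).
\]
Thus $\widehat{\bx}=\bx^*+o_p(1)$, and the minimum of $Q_N$ is
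$Q_N(\bt_0)+P_N(\bx^*)+o_p(1)$.

It remains to minimize
\[
 P_N(\bx)=\|\bJ^{1/2}\bx+\bJ^{-1/2}\bZ_N\|^2-\bZ_N^T\bJ^{-1}\bZ_N .
\]
The choice $V=\mathbb R^q$ gives both claims about $\widehat{\bt}_N$.
For $V=\{\bx:\bL^T\bx=0\}$, the vector $\bJ^{1/2}\bx$ ranges over the
orthogonal complement of the column space of $\bJ^{-1/2}\bL$. If
$\boldsymbol\Pi$ is the orthogonal projection on that column space, it
follows that $T_N=\|\boldsymbol\Pi\bJ^{-1/2}\bZ_N\|^2+o_p(1)$, which is
(\ref{eq:T}). The limit is $\chi^2_p$ because $\boldsymbol\Pi$ has rank
$p$ and $\bJ^{-1/2}\bZ_N$ is asymptotically standard normal.
\end{proof}

\subsection{Local Alternatives}

PL treat alternatives $\bt_0+N^{-1/2}\bv$, with
$\bL^T\bt_0=\mathbf b$, through a shifted central limit theorem for the
score. Since the marginal model does not determine the law of the data,
we state the requirements on that law explicitly.

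\begin{corollary}
Let a null law satisfy Assumptions \ref{as:1}--\ref{as:3}. Under any
sequence of alternatives that is contiguous to it and for which
$\sqrt N\,\gN(\bt_0)\tod N_{qs}(-\bD\bv,\bS)$, the statistic $T_N$ is
asymptotically non-central $\chi^2_p$ with non-centrality parameter
$\bv^T\bL(\bL^T\bJ^{-1}\bL)^{-1}\bL^T\bv$.
\end{corollary}

\begin{proof}
Contiguity preserves the $o_p(1)$ terms in (\ref{eq:T}) and
(\ref{eq:Z}). By (\ref{eq:Z}),
$\bL^T\bJ^{-1}\bZ_N\tod N_p(-\bL^T\bv,\bL^T\bJ^{-1}\bL)$, and
(\ref{eq:T}) gives the result.
\end{proof}

\section{Conclusions}

The labor in expanding the QIF comes from the dependence of the inverse
weight matrix on $\bt$. In identity (\ref{eq:square}) that matrix
appears only between two factors that vanish at $\bt_0$, so its
derivatives are never needed. The quadratic approximation then follows
from the strong law and Taylor's theorem, with an almost sure bound on
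the error. Its relative error is negligible on all balls of radius
$o(\sqrt N)$, which is what estimation and testing require. For the
absolute error, $o(N^{1/6})$ is the largest range that holds in
general.

\end{document}
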